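# Globalized Stabilized SQP for Analytic Problems: Bounded Iterates Converge to Lagrange Pairs without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract** The stabilized sequential quadratic programming method for equality-constrained problems can be globalized by linesearch for the Di Pillo–Grippo penalty function. The known convergence theorem says only that accumulation points are stationary for this function. The classical exactness theory, which would give the Lagrange conditions, needs linearly independent constraint gradients. For real-analytic data, we prove a second-order exactness theorem that needs no constraint qualification. Let the primal variable range over a ball, let the weight $c_2$ of the stationarity term be small, and let the weight $c_1$ of the feasibility term exceed a suitable power of $1/c_2$. Then every stationary point whose multiplier has norm at most a small multiple of $1/c_2$ either solves the Lagrange system or is a strict saddle. Examples show that such saddles occur, that the order of the dual bound is optimal, and that infinite differentiability is not enough. We then give a modified algorithm, whose safeguarding steps use third derivatives. For analytic data, every bounded sequence of its iterates converges to a solution of the Lagrange system, after finitely many parameter updates. The rate is quadratic if the limiting multiplier is noncritical.

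**Keywords** Stabilized sequential quadratic programming · Exact penalty function · Degenerate constraints · Global convergence · Noncritical Lagrange multiplier · Subanalytic sets

**Mathematics Subject Classification** 65K05 · 90C30 · 90C55 · 32B20

## 1 Introduction

The stabilized sequential quadratic programming method (sSQP) goes back to Wright [1]; see also [2, 3]. It is designed for degenerate problems, whose Lagrange multipliers need not be unique. For equality constraints, it converges superlinearly near any stationary point paired with a noncritical multiplier, with no constraint qualification [4].

Izmailov, Solodov and Uskov [5] globalized sSQP by linesearch for the penalty function $\varphi_{c_1,c_2}$ of Di Pillo and Grippo [6]. They proved that accumulation points of their method are stationary for $\varphi_{c_1,c_2}$ [5, Theorem 4.1]. They also proved a superlinear rate, provided that the iterates converge to a solution with a noncritical multiplier and that certain caps on $c_1$ and $c_2$ are large enough [5, Theorem 5.2].

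Stationarity for $\varphi_{c_1,c_2}$ does not by itself give the Lagrange conditions. The classical theorem that does so [7, Section 4.3] requires the constraint Jacobian to have full row rank, and thus excludes the problems for which sSQP is intended. This is a real obstacle. For one of the examples in [5], all global minimizers of $\varphi_{c_1,c_2}$ are infeasible, whatever the parameters (Example 3.1 below).

Other globalizations of sSQP rely on augmented Lagrangians [8–10] or on inexact restoration [11]. In [12], the function $\varphi_{c_1,c_2}$ is combined with Levenberg–Marquardt directions. Without constraint qualifications, the typical global result is that some accumulation point is stationary, approximately stationary, or stationary for the infeasibility measure; see [13] for a recent instance. Convergence of the whole sequence is proved for some SQP methods on tame problems in [14], under qualification conditions.

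As for the penalty functions, regularity of the constraints is also assumed in later studies of exact augmented Lagrangians [15] and of second-order points of Fletcher's function [16]. For generalized Stiefel constraints, infeasible stationary points of another smooth penalty function are shown to be strict saddles in [17]. We know of no published exactness theorem for $\varphi_{c_1,c_2}$ that allows arbitrary degeneracy at the solutions.

Here we prove such a theorem for all analytic problems, on a primal ball and a dual ball of radius proportional to $1/c_2$ (Theorem 3.1). The proof follows a hypothetical family of spurious second-order stationary points as both parameters vary. A certain $3\times3$ Gram determinant of the Hessian must be nonnegative along this family, but it tends to $-2$.

This leads to an algorithm with the following guarantees when the data are analytic and the primal iterates are bounded.

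- If the dual iterates are also bounded, the parameters change finitely often and the whole sequence converges to a solution of the Lagrange system. The rate is quadratic if the limiting multiplier is noncritical. No caps or thresholds need to be known.
- Otherwise, some primal accumulation point is approximately stationary, or is infeasible and stationary for the infeasibility measure. This case cannot occur under a Polyak–Łojasiewicz condition on the constraints.

The algorithm differs from that of [5]. It has a new parameter rule and a dual safeguard, it accepts short sSQP steps without a descent test, and it may take negative curvature steps, which need third derivatives. We report no computations.

Section 2 collects notation and known facts. Section 3 proves the exactness theorem and shows its sharpness. Section 4 states the algorithm. Global convergence is established in Section 5, and the rate in Section 6.

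## 2 Problem Setting and Preliminaries

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ are at least three times continuously differentiable. For $u=(x,\lambda)$, put $L(u):=f(x)+\langle\lambda,h(x)\rangle$ and

$$g:=\frac{\partial L}{\partial x}(u),\qquad H:=\frac{\partial^2L}{\partial x^2}(u),\qquad J:=h'(x),\qquad \Phi(u):=(g,h).$$

Arguments are omitted when they are clear. Norms are Euclidean, and $B(0,R)$ is the closed ball of radius $R$.

A solution of the Lagrange system $\Phi(u)=0$ is called a *Lagrange pair*. Its multiplier is *noncritical* if no nonzero $\xi\in\ker J$ satisfies $H\xi\in\operatorname{im}J^{\mathrm T}$.

The sSQP direction $d=(\xi,\eta)$ at $u$, with stabilization parameter $\sigma>0$, solves

$$H\xi+J^{\mathrm T}\eta=-g,\qquad J\xi-\sigma\eta=-h. \tag{2}$$

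We need one fact from the local theory; see [4] and [5, Theorem 5.1].

**Proposition 2.1** *Let $\bar u$ be a Lagrange pair with a noncritical multiplier. There is $\ell>0$ such that, for all $u$ near $\bar u$ with $\Phi(u)\ne0$, system (2) with $\sigma=\|\Phi(u)\|$ has a unique solution $d(u)$, and $\|d(u)\|\le\ell\|\Phi(u)\|$.*

For $c=(c_1,c_2)$ with positive components, the penalty function is

$$\varphi_c(u):=L(u)+\frac{c_1}{2}\|h\|^2+\frac{c_2}{2}\|g\|^2 .$$

Its gradient is given by

$$\frac{\partial\varphi_c}{\partial x}=(I+c_2H)g+c_1J^{\mathrm T}h,\qquad \frac{\partial\varphi_c}{\partial\lambda}=h+c_2Jg. \tag{3}$$

For a $C^2$ function $\psi$, let $\kappa_\psi(u)$ be the least $\kappa\ge0$ for which $\psi''(u)+\kappa I$ is positive semidefinite, and set

$$S_\psi(u):=\max\{\|\psi'(u)\|,\ \kappa_\psi(u)^2\}.$$

The point $u$ is *second-order stationary* if $S_\psi(u)=0$. It is a *strict saddle* if $\psi'(u)=0$ and $\kappa_\psi(u)>0$.

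We call a set *definable* if it is globally subanalytic, and a map definable if its graph is. Facts (F1)–(F4) below can be found in [18]; for (F4), see also [19]. Fact (F5) follows from [20, Theorem 3.1] by compactness.

- **(F1)** Semialgebraic sets are definable, and so are restrictions to closed balls of functions analytic on $\mathbb R^n$. Definability is preserved by Boolean operations, products and projections, and hence by quantifiers, infima and differentiation. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(F2)** A definable family of nonempty sets has a definable selection.
- **(F3)** A definable map on an open set is $C^1$ outside a closed, nowhere dense, definable subset.
- **(F4)** For definable $F:Z\times(0,1)\to(0,\infty)$, there is a finite set $E\subset\mathbb R$ with the following property. For each $z\in Z$ there is $e\in E$ such that $F(z,t)/t^e$ has a finite positive limit as $t\to0+$.
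- **(F5)** Let $\psi$ be $C^1$ and definable on every closed ball, let $U$ be compact, and let $\bar\psi\in\mathbb R$. There are $s\in(0,1)$ and $\gamma,\delta>0$ such that $\|\psi'(u)\|\ge\gamma|\psi(u)-\bar\psi|^{1-s}$ whenever $u\in U$ and $|\psi(u)-\bar\psi|\le\delta$.

## 3 Exactness of the Penalty Function

### 3.1 Asymptotics in Two Parameters

For integers $N\ge1$, define the nested open sets

$$\Omega_N:=\{c:\ 0<c_2<1/N,\ \ c_1>c_2^{-N}\}.$$

A property of $c$ holds *eventually* if it holds on some $\Omega_N$. In this subsection, $F=o(1)$ means that for each $\varepsilon>0$ we eventually have $|F|\le\varepsilon$. Put $D_i:=c_i\,\partial/\partial c_i$.

**Lemma 3.1** *The following assertions hold.*

*(a) Every definable set of parameters contains some $\Omega_N$ or is disjoint from some $\Omega_N$.*

*(b) A definable map on $\Omega_N$ is eventually $C^1$.*

*(c) If $F:\Omega_N\to(0,\infty)$ is definable, there is $m$ such that eventually $c_1^{-m}\le F\le c_1^m$ and $|D_1F|\le(m+1)F$.*

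*(d) If $F:\Omega_N\to\mathbb R$ is definable and bounded, then $D_1F=o(1)$ and $D_2F=o(1)$.*

*Proof* (a) By (F1), for each $c_2$ either the set or its complement contains $(c_1,c_2)$ for all large $c_1$. Again by (F1), the same alternative holds for all small $c_2$. Let $Y$ be the set or its complement, accordingly. The function

$$c_2\mapsto\inf\{a>1:\ (a,\infty)\times\{c_2\}\subset Y\}$$

is definable. By (F4), it is at most a fixed power of $1/c_2$ for small $c_2$. Hence $Y$ contains some $\Omega_N$.

(b) The exceptional set in (F3) contains no nonempty open set, so (a) applies.

(c) Apply (F4) with $z=c_2$ and $t=1/c_1$, extending $F$ by $1$ outside $\Omega_N$. This gives one integer $m$ such that, for each $c_2$, the bounds on $F$ hold for all large $c_1$. By (a), they hold eventually. Neither of the inequalities $\pm D_1\ln F>m+1$ can hold eventually, since integration in $c_1$ would contradict these bounds. By (a), both eventually fail.

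(d) In the coordinates $(\ln c_1,\ln c_2)$, each $\Omega_N$ contains arbitrarily long segments parallel to either axis. Since $F$ is bounded, none of the inequalities $\pm D_iF>\varepsilon$ can hold eventually. By (a), all of them eventually fail. □

The next lemma is the main step.

**Lemma 3.2** *Let $f$ and $h$ be analytic on $\mathbb R^n$, and let $X$ be a closed ball. There is no definable map $u=(x,\lambda):\Omega_N\to X\times\mathbb R^l$ such that*

$$S_{\varphi_c}(u(c))=0,\qquad \Phi(u(c))\ne0,\qquad c_2(1+\|\lambda(c)\|)=o(1).$$

*Proof* Suppose that such a map exists. By Lemma 3.1(b), we may assume that it is $C^1$. All quantities below are evaluated at $u(c)$. Since $\|H\|\le C(1+\|\lambda\|)$ for $x\in X$, we have $c_2\|H\|=o(1)$.

By (3),

$$h=-c_2Jg,\qquad c_1J^{\mathrm T}h=-(I+c_2H)g. \tag{4}$$

In particular $g\ne0$, since otherwise $\Phi=0$. Put $P:=c_1\|h\|^2$ and $Q:=c_2\|g\|^2>0$. From (4),

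$$P=-c_2\langle g,c_1J^{\mathrm T}h\rangle=c_2\langle g,(I+c_2H)g\rangle .$$

Thus $r:=P/Q=1+o(1)$, and Lemma 3.1(d) gives $D_1r=o(1)$ and $D_2r=o(1)$. By Lemma 3.1(c), the function $q:=-D_1Q/Q$ is eventually bounded.

Let $A:=\varphi_c''(u(c))$ and $w_i:=D_iu$ for $i=1,2$. Let $e_1$ and $e_2$ be the gradients in $u$ of $\frac{c_1}{2}\|h\|^2$ and $\frac{c_2}{2}\|g\|^2$. Applying $D_i$ to the identity $\varphi_c'(u(c))=0$ gives $Aw_i=-e_i$. By the chain rule,

$$\begin{aligned}D_1P&=P+2\langle e_1,w_1\rangle,& D_2P&=2\langle e_1,w_2\rangle,\\ D_1Q&=2\langle e_2,w_1\rangle,& D_2Q&=Q+2\langle e_2,w_2\rangle .\end{aligned}$$

As $A$ is symmetric, it follows that

$$\begin{aligned}2\langle Aw_1,w_1\rangle&=P-D_1P,\\ 2\langle Aw_2,w_2\rangle&=Q-D_2Q,\\ 2\langle Aw_1,w_2\rangle&=-D_2P=-D_1Q=qQ .\end{aligned} \tag{5}$$

Differentiating $P=rQ$, and using $D_2P=-qQ$ from (5), we get

$$\begin{aligned}D_1P&=rD_1Q+QD_1r=Q(-q+o(1)),\\ D_2Q&=(D_2P-QD_2r)/r=Q(-q+o(1)).\end{aligned} \tag{6}$$

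Take as a third vector $w_0:=(0,c_1h)$. The dual block of $A$ is $c_2JJ^{\mathrm T}$. The dual component of $e_1$ is zero, and that of $e_2$ is $c_2Jg=-h$. Using (4), we obtain

$$\begin{aligned}\langle Aw_0,w_0\rangle&=c_2\|(I+c_2H)g\|^2=Q(1+o(1)),\\ \langle Aw_0,w_1\rangle&=-\langle e_1,w_0\rangle=0,\\ \langle Aw_0,w_2\rangle&=-\langle e_2,w_0\rangle=P .\end{aligned} \tag{7}$$

Combining (5)–(7) yields

$$\frac2Q\big(\langle Aw_i,w_j\rangle\big)_{i,j=0}^{2}=\begin{pmatrix}2&0&2\\0&1+q&q\\2&q&1+q\end{pmatrix}+o(1).$$

The matrix on the right has determinant $2(1+2q)-4(1+q)=-2$. Since $q$ is eventually bounded, the matrix on the left eventually has a negative determinant. This is impossible, because $A$ is positive semidefinite. □

### 3.2 The Exactness Theorem

**Theorem 3.1** *Let $f$ and $h$ be analytic on $\mathbb R^n$, and let $X$ be a closed ball. There is $N$ such that the following assertions hold for all $c\in\Omega_N$ and all*

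$$u=(x,\lambda)\in U_N(c_2):=X\times B\big(0,1/(Nc_2)\big).$$

*(a) We have the error bound*

$$S_{\varphi_c}(u)\ge\left(\frac{\min\{1,\|\Phi(u)\|\}}{c_1}\right)^{N}. \tag{8}$$

*In particular, if $u$ is stationary for $\varphi_c$, it is either a Lagrange pair or a strict saddle.*

*(b) If $u$ is second-order stationary for $\varphi_c$, it is a Lagrange pair with $\langle H\xi,\xi\rangle\ge0$ for all $\xi\in\ker J$.*

*(c) If $u$ is a local minimizer of $\varphi_c$, then $x$ is a local solution of (1).*

*Proof* (a) Let $Z(c)$ be the set of $u\in X\times\mathbb R^l$ with $S_{\varphi_c}(u)=0$ and $\Phi(u)\ne0$. We first show that, for some $N_0$,

$$Z(c)\cap U_{N_0}(c_2)=\emptyset\quad\text{for all }c\in\Omega_{N_0}. \tag{9}$$

By Lemma 3.1(a), we may assume that $Z(c)$ is eventually nonempty. Define

$$\delta(c):=\inf\{c_2(1+\|\lambda\|):\ (x,\lambda)\in Z(c)\}>0 .$$

By (F2), there is a definable selection from $Z(c)$ with $c_2(1+\|\lambda\|)\le2\delta(c)$. Lemma 3.2 therefore rules out $\delta=o(1)$. By Lemma 3.1(a), there is $\varepsilon>0$ such that eventually $\delta>\varepsilon$. For $c\in\Omega_{N_0}$, we have $c_2(1+\|\lambda\|)\le2/N_0$ on $U_{N_0}(c_2)$. Hence (9) holds for large $N_0$.

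For $c\in\Omega_{N_0}$ and $t\in(0,1]$, put

$$F(c,t):=\min\big(\{1\}\cup\{S_{\varphi_c}(u):\ u\in U_{N_0}(c_2),\ \|\Phi(u)\|\ge t\}\big).$$

This function is definable and nondecreasing in $t$. It is positive by (9) and compactness. By (F4), there is one integer $m\ge1$ such that

$$\gamma(c):=\inf_{0<t\le1}F(c,t)/t^m>0\quad\text{for every }c\in\Omega_{N_0}.$$

By Lemma 3.1(c), eventually $\gamma(c)\ge c_1^{-m'}$ for some $m'$. If $\Phi(u)\ne0$, take $t=\min\{1,\|\Phi(u)\|\}$ to get $S_{\varphi_c}(u)\ge c_1^{-m'}t^m$. Since $c_1>1$, this proves (8) for all large $N$.

For the remaining assertions, increase $N$ so that $c_2\|H\|\le1/2$ on $U_N(c_2)$.

(b) By (a), $\Phi(u)=0$. Therefore

$$\langle\varphi_c''(u)(\xi,\eta),(\xi,\eta)\rangle=\langle H\xi,\xi\rangle+2\langle\eta,J\xi\rangle+c_1\|J\xi\|^2+c_2\|H\xi+J^{\mathrm T}\eta\|^2 .$$

Let $\nu$ be an eigenvalue of the quadratic form of $H$ restricted to $\ker J$, with unit eigenvector $\xi$. There is $\eta$ with $H\xi+J^{\mathrm T}\eta=\nu\xi$. The expression above then equals $\nu(1+c_2\nu)$. Since $1+c_2\nu\ge1/2$, we get $\nu\ge0$.

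(c) By (a), $\Phi(u)=0$. Keep $J$ and $H$ for the values at $u$, and let $z$ be a feasible point tending to $x$. For $z$ near $x$, the map $\eta\mapsto Jh'(z)^{\mathrm T}\eta$ is invertible on $\operatorname{im}J$, with uniformly bounded inverse. Hence there is $\lambda_z\to\lambda$ such that $p:=g(z,\lambda_z)$ lies in $\ker J$. Note that $p\to0$.

Put $y:=z-c_2p$. Taylor's formula gives

$$\begin{aligned}h(y)&=o(\|p\|),\\ g(y,\lambda_z)&=(I-c_2H)p+o(\|p\|),\\ L(y,\lambda_z)&=f(z)-c_2\|p\|^2+\tfrac12c_2^2\langle Hp,p\rangle+o(\|p\|^2).\end{aligned}$$

Consequently,

$$\varphi_c(y,\lambda_z)=f(z)-\frac{c_2}{2}\Big(\|p\|^2+c_2\langle Hp,p\rangle-c_2^2\|Hp\|^2\Big)+o(\|p\|^2).$$

The bracket is at least $\|p\|^2/4$. Thus $f(x)=\varphi_c(u)\le\varphi_c(y,\lambda_z)\le f(z)$ for all feasible $z$ near $x$. □

Theorem 3.1 already sharpens [5, Theorem 4.1] for analytic data, with no change to the algorithm studied there. If its final parameters lie in $\Omega_N$, every accumulation point in $U_N(c_2)$ is a Lagrange pair or a strict saddle.

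The theorem also applies to analytic inequality constraints written with squared slack variables. If a slack variable vanishes, its coordinate direction lies in $\ker J$, and assertion (b) makes the associated multiplier nonnegative. If it does not vanish, that multiplier is zero. Thus the points in (b) satisfy the Karush–Kuhn–Tucker (KKT) conditions.

### 3.3 Sharpness

**Example 3.1** (The dual bound.) Let $n=l=1$ and $f(x)=h(x)=x^2$, as in [5, Example 5.1]. Then

$$\varphi_c(x,\lambda)=\frac{c_1}{2}x^4+x^2\left[2c_2\Big(1+\lambda+\frac1{4c_2}\Big)^2-\frac1{8c_2}\right].$$

For every $c$, the global minimizers are the infeasible points

$$x=\pm(8c_1c_2)^{-1/2},\qquad \lambda=-1-\frac1{4c_2}.$$

Hence the radius $1/(Nc_2)$ in Theorem 3.1 cannot be replaced by $1/c_2$.

Moreover, $\varphi_c=0$ at all Lagrange pairs, and the sublevel sets at negative levels are compact. A descent method for $\varphi_c$ started at a negative value thus has bounded iterates, but no accumulation point is a Lagrange pair. No generic choice of $c$ prevents this, because the spurious points move with $c$.

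**Example 3.2** (Strict saddles occur.) Let $f(x)=-x_1^3/3$ and $h(x)=x_1x_2$, and fix $c_2>0$. For positive $t$, $p$ and $z$, put

$$x_1=t,\qquad \lambda=\sqrt{tz/c_2},\qquad x_2=-c_2\lambda tp,\qquad c_1=\frac1{c_2t^2p^2}.$$

Then $g=(-t^2(1+zp),\,\lambda t)$. By (3), the equation $\varphi_c'=0$ reduces to

$$p=1+c_2tp(1+zp),\qquad 2z=(1-2c_2t)(1+zp).$$

At $t=0$, this system has the nonsingular solution $p=z=1$. By the implicit function theorem, it has a continuous branch of solutions for small $t>0$. Along this branch, $c_1\to\infty$ and $(x,\lambda)\to0$ as $t\to0+$.

Thus, for every $c_2$ and all large $c_1$, there are infeasible stationary points near the origin. Second-order information cannot be removed from Theorem 3.1, even for polynomials.

**Example 3.3** (Smoothness is not enough.) Let $v(t)=e^{-1/t}$ for $t>0$, and $v(t)=0$ otherwise. Let $w$ be a $C^\infty$ function equal to a constant $w_i>0$ near each point $1/i$, with $w_i\to0$. Take $f(x)=-x_1^2/2$ and $h(x)=v(x_1)w(x_2)$.

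Fix $c_2\in(0,1/2)$ and consider the point $x=(c_2,1/i)$, $\lambda=0$. Here $h=w_ie^{-1/c_2}>0$, and $\varphi_c$ is locally independent of $x_2$. For $c_1=(1-c_2)c_2^3/h^2$, the point is stationary, and the Hessian in $(x_1,\lambda)$ is

$$\begin{pmatrix}(1-c_2)(2-3c_2)/c_2&h/c_2\\h/c_2&h^2/c_2^3\end{pmatrix}.$$

Its determinant is $h^2(1-2c_2)(2-c_2)/c_2^4>0$, so it is positive definite. As $i\to\infty$, we obtain infeasible local minimizers in a fixed compact set, for arbitrarily large $c_1$.

## 4 Globalized Stabilized SQP Algorithm

The integer $N$ in Theorem 3.1 is unknown, so the algorithm uses parameters that enter every $\Omega_N$. Choose $c^j=(c_{1,j},c_{2,j})$ and $R_j$, $j=1,2,\dots$, with $c_{1,j}>1$, $c_{2,j}>0$, $R_j>0$, and

$$R_j\to\infty,\qquad c_{2,j}R_j^2\to0,\qquad c_{1,j}c_{2,j}^N\to\infty\ \text{ for every }N. \tag{10}$$

For instance, one may take $c^j=(2^j,j^{-3})$ and $R_j=j$. The merit function is

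$$\psi_j(u):=\varphi_{c^j}(u)+\big(\max\{0,\|\lambda\|-R_j\}\big)^3 .$$

It is $C^2$. Where $\|\lambda\|\le R_j$, its first two derivatives coincide with those of $\varphi_{c^j}$.

**Algorithm 4.1** Choose $\bar\sigma,\rho,\Delta>0$, $\varepsilon,\theta\in(0,1)$, and $u^0=(x^0,\lambda^0)$. Set $k:=0$ and $j:=1$.

1. If $\Phi(u^k)=0$, stop. Otherwise, let $d^k$ be a solution, if one exists, of (2) at $u^k$ with $\sigma=\min\{\bar\sigma,\|\Phi(u^k)\|\}$.

2. *(Short step.)* If $d^k$ exists and $\|d^k\|\le\Delta$, set $u^{k+1}:=u^k+d^k$, halve $\Delta$, and go to step 6.

3. *(Update.)* If
$$S_{\psi_j}(u^k)\le\left(\frac{\min\{1,\|\Phi(u^k)\|\}}{c_{1,j}}\right)^{j}, \tag{11}$$
set $u^{k+1}:=u^k$, increase $j$ by 1, and go to step 6.

4. Put $G^k:=\psi_j'(u^k)$ and $\kappa_k:=\kappa_{\psi_j}(u^k)$.

   (i) If $\kappa_k^2>\|G^k\|$, take a unit vector $v$ with $\psi_j''(u^k)v=-\kappa_kv$ and $\langle G^k,v\rangle\le0$. Set $d^k:=\kappa_kv$ and $m_k(\alpha):=\alpha^2\kappa_k^3/2$.

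   (ii) Otherwise, keep the sSQP direction if it exists, $\|\lambda^k\|\le R_j$, and $\langle G^k,d^k\rangle\le-\rho\|d^k\|^2$. If it is not kept, set $d^k:=-W_kG^k$. In both cases, set $m_k(\alpha):=-\alpha\langle G^k,d^k\rangle$.

5. *(Linesearch.)* Set $u^{k+1}:=u^k+\alpha_kd^k$, where $\alpha_k$ is the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ satisfying
$$\psi_j(u^k+\alpha d^k)\le\psi_j(u^k)-\varepsilon m_k(\alpha). \tag{12}$$

6. Increase $k$ by 1 and go to step 1.

The matrices $W_k$ are symmetric, with eigenvalues in a fixed compact subset of $(0,\infty)$. Step 4 is reached only if $S_{\psi_j}(u^k)>0$, so the linesearch terminates by Taylor's formula.

Step 4(ii) follows [5], and step 2 is the stabilization device of Grippo, Lampariello and Lucidi [21]. Negative curvature steps are classical [22], as is the use of a test to trigger penalty updates [23]. The form of (11) comes from (8).

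Some relaxation of descent is needed to retain attraction to all noncritical multipliers. In Example 3.1, every $\lambda\in(-1-1/(2c_2),-1)$ is noncritical, yet $\varphi_c(x,\lambda)<\varphi_c(0,\lambda)$ for small $x\ne0$.

## 5 Global Convergence Properties

Let $\mathcal K$ be the set of iterations at which step 3 increases $j$. For $k\in\mathcal K$, the index $j$ refers to its value before the increase. The first result does not need analyticity.

**Theorem 5.1** *Let $f$ and $h$ be $C^3$. Suppose that Algorithm 4.1 generates an infinite sequence and that $\{x^k\}$ is bounded.*

*(a) If $\mathcal K$ is finite, then $\{\lambda^k\}$ is bounded and $\Phi(u^k)\to0$.*

*(b) If $\mathcal K$ is infinite, then $h(x^k)\ne0$ for all large $k\in\mathcal K$. Moreover, as $k\to\infty$ in $\mathcal K$,*

$$\frac{\partial L}{\partial x}\big(x^k,\ \lambda^k+c_{1,j}h(x^k)\big)\to0,\qquad \frac{\|h'(x^k)^{\mathrm T}h(x^k)\|}{\|h(x^k)\|}\to0. \tag{13}$$

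*Proof* Let $X$ be a closed ball containing $\{x^k\}$.

(a) Discard finitely many iterations so that $j$ is fixed, and write $\psi:=\psi_j$. On $X\times\mathbb R^l$, the function $\varphi_{c^j}$ is bounded below by $-C(1+\|\lambda\|)$. Hence there are constants $C_0$ and $C_1$ such that, on this set,

$$\psi+C_0\ge1+\|\lambda\|^2,\qquad \|\psi'\|\le C_1(1+\|\lambda\|^2).$$

So $\ln(\psi+C_0)$ is Lipschitz continuous on this convex set. It decreases at linesearch iterations, and the short steps have finite total length. It is therefore bounded above along $\{u^k\}$, and $\{\lambda^k\}$ is bounded.

It follows that the increases of $\psi$ at short steps are summable. Thus $\{\psi(u^k)\}$ converges, and the decreases at linesearch iterations tend to zero.

By (2) and boundedness, every sSQP direction satisfies $\|\Phi(u^k)\|\le C\|d^k\|$. In particular, $\Phi(u^k)\to0$ along the short steps, if there are infinitely many.

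If an sSQP direction is kept in step 4(ii), then $\|\lambda^k\|\le R_j$, and (3) gives $\|G^k\|\le C'\|\Phi(u^k)\|\le CC'\|d^k\|$. The descent test also gives $\rho\|d^k\|\le\|G^k\|$. Hence there is $\gamma_0>0$ such that all directions in step 4(ii), including the safeguarding ones, satisfy

$$\|d^k\|\le\|G^k\|/\gamma_0,\qquad \langle G^k,d^k\rangle\le-\gamma_0\|G^k\|^2. \tag{14}$$

All trial points thus lie in a fixed ball, on which $\psi'$ and $\psi''$ are uniformly continuous.

Suppose that $S_\psi(u^k)$ is bounded away from zero on an infinite set of linesearch iterations. On this set, $\kappa_k$ is bounded away from zero in case (i), and $\|G^k\|$ is in case (ii). By Taylor's formula, uniform continuity and (14), inequality (12) holds for all $\alpha$ below a positive number independent of $k$. Then $m_k(\alpha_k)$ is bounded away from zero, a contradiction.

Thus $S_\psi(u^k)\to0$ along linesearch iterations. Since (11) fails at these iterations and $j$ is fixed, $\Phi(u^k)\to0$ along them too.

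(b) Let $k\to\infty$ in $\mathcal K$, and omit the indices. The gradient $G=(G_x,G_\lambda)$ of $\psi_j$ at $u^k$ is

$$G_x=(I+c_2H)g+c_1J^{\mathrm T}h,\qquad G_\lambda=h+c_2Jg+t\lambda, \tag{15}$$

where $t=0$ if $\|\lambda\|\le R$, and $t=3(\|\lambda\|-R)^2/\|\lambda\|$ otherwise. By (11),

$$\|G\|\le\min\{1,\|\Phi\|\}/c_1. \tag{16}$$

If $\|\lambda\|>R$, take the inner product of $G_\lambda$ with $\lambda/\|\lambda\|$, and use $g=f'+J^{\mathrm T}\lambda$. This gives

$$3(\|\lambda\|-R)^2\le\|G\|+\|h+c_2Jf'\|=O(1).$$

Thus $\|\lambda\|$, $\|g\|$ and $\|H\|$ are $O(R)$ in all cases. By (10), $c_2\|H\|\to0$ and $c_2Hg\to0$. The first limit in (13) now follows from (15) and (16).

To prove the other claims, suppose that $\|J^{\mathrm T}h\|\ge\gamma\|h\|$ along a subsequence, for some $\gamma>0$. This includes the case $h=0$. From (15) and (16),

$$c_1\gamma\|h\|\le(1+o(1))\|g\|+(\|g\|+\|h\|)/c_1 .$$

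Hence $\|h\|=O(\|g\|/c_1)$, and so $\|G\|=O(\|g\|/c_1)$. Also $g\ne0$, since $\Phi\ne0$.

The first equation in (15) becomes $c_1J^{\mathrm T}h=-g+o(\|g\|)$. Therefore $h\ne0$, and

$$\|Jg\|\,\|h\|\ge-\langle g,J^{\mathrm T}h\rangle=(1+o(1))\|g\|\,\|J^{\mathrm T}h\| .$$

Thus $\|Jg\|\ge\gamma\|g\|/2$ for large $k$. Since $c_1c_2\to\infty$, the second equation in (15) yields

$$t\lambda=-c_2Jg+o(c_2\|Jg\|).$$

It follows that $t>0$, so $\|\lambda\|>R\to\infty$. It also follows that

$$\langle Jg,\lambda\rangle=-(1+o(1))\|Jg\|\,\|\lambda\|\le-\tfrac{\gamma}{4}\|g\|\,\|\lambda\| .$$

On the other hand, $\langle Jg,\lambda\rangle=\langle g,g-f'\rangle\ge-\|g\|\,\|f'\|$. Hence $\|\lambda\|\le4\|f'\|/\gamma$, which is bounded. This is a contradiction. □

In case (b), every accumulation point of $\{x^k: k\in\mathcal K\}$ is stationary for $\|h\|^2$. If it is feasible, (13) is the approximate KKT condition of [24].

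Case (b) is impossible if $\|J^{\mathrm T}h\|\ge\gamma\|h\|$ along $\{x^k\}$ for some $\gamma>0$. This Polyak–Łojasiewicz condition allows redundant constraints. Its role in bounding the multipliers of augmented Lagrangian methods is studied in [25].

For analytic data, Theorem 3.1 shows that case (b) can occur only if the multipliers escape to infinity.

**Theorem 5.2** *Let $f$ and $h$ be analytic on $\mathbb R^n$. Suppose that Algorithm 4.1 generates an infinite sequence and that $\{x^k\}$ is bounded. Then exactly one of the following holds.*

*(a) The set $\mathcal K$ is finite, $\sum_k\|u^{k+1}-u^k\|<\infty$, and $\{u^k\}$ converges to a Lagrange pair.*

*(b) The set $\mathcal K$ is infinite, $\|\lambda^k\|\to\infty$ along $\mathcal K$, and (13) holds.*

*Proof* Suppose first that $\mathcal K$ is infinite. Take $N$ from Theorem 3.1 for a closed ball containing $\{x^k\}$. By (10), for all large $j$ we have

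$$c^j\in\Omega_N,\qquad R_j\le1/(Nc_{2,j}),\qquad j>N .$$

For such $j$, suppose that $\|\lambda^k\|\le R_j$, and put $\tau:=\min\{1,\|\Phi(u^k)\|\}/c_{1,j}\in(0,1)$. Then (8) gives $S_{\psi_j}(u^k)\ge\tau^N>\tau^j$, so (11) fails. Hence $\|\lambda^k\|>R_j$ for all large $k\in\mathcal K$. Together with Theorem 5.1(b), this proves (b).

Now let $\mathcal K$ be finite. We adapt the Łojasiewicz argument of [26], keeping the notation from the proof of Theorem 5.1(a). Put $G^k:=\psi'(u^k)$ for all $k$. Let $\Lambda$ be a common Lipschitz constant for $\psi$, $\psi'$ and $\psi''$ on a ball containing all iterates and trial points.

We claim that there is $\beta>0$ such that, at every linesearch iteration,

$$\psi(u^k)-\psi(u^{k+1})\ge\beta\max\{\|G^k\|,\|G^{k+1}\|\}\,\|u^{k+1}-u^k\|. \tag{17}$$

In case (ii) of step 4, inequalities (12) and (14) show that the decrease is at least $\varepsilon\gamma_0^2\|G^k\|\,\|u^{k+1}-u^k\|$. Also $\|G^{k+1}\|\le(1+\Lambda/\gamma_0)\|G^k\|$.

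In case (i), Taylor's formula gives

$$\psi(u^k+\alpha d^k)\le\psi(u^k)-\tfrac12\alpha^2\kappa_k^3+\tfrac16\Lambda\alpha^3\kappa_k^3 .$$

Hence $\alpha_k\ge\bar\alpha:=\min\{1,3\theta(1-\varepsilon)/\Lambda\}$, and the decrease is at least $\frac12\varepsilon\bar\alpha\kappa_k^2\|u^{k+1}-u^k\|$. Here $\|G^k\|<\kappa_k^2$. Since $\psi''(u^k)d^k$ has norm $\kappa_k^2$, we also have $\|G^{k+1}\|\le(2+\Lambda/2)\kappa_k^2$. This proves (17).

Let $\bar\psi:=\lim_k\psi(u^k)$ and $t_k:=\psi(u^k)-\bar\psi$. Take $s$ and $\gamma$ from (F5), and put $\chi(t):=\operatorname{sign}(t)|t|^s$.

At a linesearch iteration we have $t_k>t_{k+1}$, so $T_k:=\max\{|t_k|,|t_{k+1}|\}>0$. For large $k$, (F5) gives $\max\{\|G^k\|,\|G^{k+1}\|\}\ge\gamma T_k^{1-s}$. Therefore, by (17),

$$\chi(t_k)-\chi(t_{k+1})\ge sT_k^{s-1}(t_k-t_{k+1})\ge s\beta\gamma\|u^{k+1}-u^k\|. \tag{18}$$

At a short step,

$$|\chi(t_k)-\chi(t_{k+1})|\le2|t_k-t_{k+1}|^s\le2(\Lambda\|d^k\|)^s .$$

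These quantities are summable, because $\Delta$ is halved each time. The sum of $\chi(t_k)-\chi(t_{k+1})$ over all iterations telescopes. Hence, by (18), the linesearch steps have finite total length. So do the short steps. Thus $\{u^k\}$ converges, and its limit is a Lagrange pair by Theorem 5.1(a). □

Alternative (b) cannot be removed: the problem of minimizing $x$ subject to $x^2=0$ has no Lagrange pair. We do not claim that (b) occurs only when no multiplier exists.

## 6 Convergence Rate Analysis

It remains to check that the local behaviour of sSQP is retained.

**Theorem 6.1** *Let $f$ and $h$ be $C^3$, and let $\bar u$ be a Lagrange pair with a noncritical multiplier.*

*(a) If an infinite sequence generated by Algorithm 4.1 converges to $\bar u$, then all but finitely many of its iterations are full sSQP steps, and the rate is Q-quadratic.*

*(b) Fix the parameters of the algorithm. If $u^0$ is close enough to $\bar u$, all iterations are full sSQP steps, and the algorithm either stops at a Lagrange pair or converges to one Q-quadratically.*

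*Proof* Let $U$ be a closed ball of radius $r$ about $\bar u$ on which Proposition 2.1 applies and $\|\Phi\|\le\bar\sigma$. Put $d(u):=0$ if $\Phi(u)=0$. For $d=d(u)=(\xi,\eta)$, system (2) reads

$$\Phi(u)+\Phi'(u)d=(0,\|\Phi(u)\|\eta).$$

Hence $\|\Phi(u)\|\le C\|d\|$ on $U$, and Taylor's formula gives $\|\Phi(u+d)\|\le C'\|d\|^2$. After decreasing $r$, we obtain

$$\|d(u+d(u))\|\le\ell C'\|d(u)\|^2\le\tfrac12\|d(u)\| \tag{19}$$

whenever $u$ and $u+d(u)$ lie in $U$.

Suppose that at some iteration

$$\|u^k-\bar u\|+2\|d(u^k)\|\le r,\qquad \|d(u^k)\|\le\Delta. \tag{20}$$

Unless the algorithm stops, a short step is taken. By (19), both inequalities in (20) hold again at the next iteration, with $\Delta$ halved. Thus all later iterations are short steps.

If there are infinitely many, the iterates converge to a Lagrange pair $u^*$, and

$$\|u^{k+1}-u^*\|\le2\|d^{k+1}\|\le2\ell C'\|d^k\|^2 .$$

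For large $k$, this implies $\|d^k\|\le2\|u^k-u^*\|$. Hence the rate is Q-quadratic.

For (b), note that (20) holds at $k=0$ when $u^0$ is close enough to $\bar u$.

For (a), we have $d(u^k)\to0$, so the first inequality in (20) holds for all large $k$. If the second failed for all large $k$, then $\Delta$ would be a positive constant from some iteration on. This contradicts $d(u^k)\to0$. □

Combining Theorems 5.1, 5.2 and 6.1 gives the strengthening of [5, Theorems 4.1 and 5.2] announced in Section 1.

**Corollary 6.1** *Let $f$ and $h$ be analytic on $\mathbb R^n$. Suppose that Algorithm 4.1 generates an infinite sequence with $\{x^k\}$ bounded. Assume also that either $\{\lambda^k\}$ is bounded, or $\|J^{\mathrm T}h\|\ge\gamma\|h\|$ along $\{x^k\}$ for some $\gamma>0$.*

*Then the penalty parameters change finitely many times, and $\{u^k\}$ converges to a Lagrange pair. If the limiting multiplier is noncritical, the method ultimately takes only full sSQP steps, and the rate is Q-quadratic.*

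Third derivatives enter the algorithm only through $\kappa_{\psi_j}$. If this quantity is replaced by zero, the proofs of Theorems 5.1 and 6.1 apply to $C^2$ data, with a superlinear rate in place of the quadratic one. Theorem 5.2 is not claimed for that variant.

## 7 Conclusions

For analytic equality-constrained problems, the Di Pillo–Grippo penalty function is exact in the second-order sense without constraint qualifications, for parameters in some $\Omega_N$. This holds on any primal ball and on a dual ball whose radius has the optimal order $1/c_2$. For such problems, we obtained a globalized sSQP method whose bounded sequences converge to Lagrange pairs after finitely many parameter updates, with a quadratic rate at noncritical multipliers. The proof gives no estimate of $N$. Estimating it for polynomial data, and testing the parameter rule in practice, remain open tasks.

## References

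1. Wright, S.J.: Superlinear convergence of a stabilized SQP method to a degenerate solution. Comput. Optim. Appl. 11, 253–275 (1998)
2. Hager, W.W.: Stabilized sequential quadratic programming. Comput. Optim. Appl. 12, 253–273 (1999)
3. Fernández, D., Solodov, M.: Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. Math. Program. 125, 47–73 (2010)
4. Izmailov, A.F., Solodov, M.V.: Stabilized SQP revisited. Math. Program. 133, 93–120 (2012)
5. Izmailov, A.F., Solodov, M.V., Uskov, E.I.: Globalizing stabilized sequential quadratic programming method by smooth primal-dual exact penalty function. J. Optim. Theory Appl. 169, 148–178 (2016)
6. Di Pillo, G., Grippo, L.: A new class of augmented Lagrangians in nonlinear programming. SIAM J. Control Optim. 17, 618–628 (1979)
7. Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York (1982)
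8. Gill, P.E., Robinson, D.P.: A globally convergent stabilized SQP method. SIAM J. Optim. 23, 1983–2010 (2013)
9. Gill, P.E., Kungurtsev, V., Robinson, D.P.: A stabilized SQP method: superlinear convergence. Math. Program. 163, 369–410 (2017)
10. Izmailov, A.F., Solodov, M.V., Uskov, E.I.: Combining stabilized SQP with the augmented Lagrangian algorithm. Comput. Optim. Appl. 62, 405–429 (2015)
11. Fernández, D., Pilotta, E.A., Torres, G.A.: An inexact restoration strategy for the globalization of the sSQP method. Comput. Optim. Appl. 54, 595–617 (2013)
12. Izmailov, A.F., Solodov, M.V., Uskov, E.I.: A globally convergent Levenberg–Marquardt method for equality-constrained optimization. Comput. Optim. Appl. 72, 215–239 (2019)
13. Yamakawa, Y., Oka, M.: A stabilized sequential quadratic programming method for degenerate nonlinear optimization problems on Riemannian manifolds. arXiv:2608.13298 (2026)
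14. Bolte, J., Pauwels, E.: Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. Math. Oper. Res. 41, 442–465 (2016)
15. Dolgopolik, M.V.: Augmented Lagrangian functions for cone constrained optimization: the existence of global saddle points and exact penalty property. arXiv:1707.05747 (2017)
16. Goyens, F., Eftekhari, A., Boumal, N.: Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. arXiv:2204.01448 (2022)
17. Jiang, L., Xiao, N., Liu, X.: A smooth locally exact penalty method for optimization problems over generalized Stiefel manifolds. arXiv:2602.05631 (2026)
18. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. 84, 497–540 (1996)
19. Miller, C.: Expansions of the real field with power functions. Ann. Pure Appl. Logic 68, 79–94 (1994)
20. Bolte, J., Daniilidis, A., Lewis, A.: The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. 17, 1205–1223 (2007)
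21. Grippo, L., Lampariello, F., Lucidi, S.: A class of nonmonotone stabilization methods in unconstrained optimization. Numer. Math. 59, 779–805 (1991)
22. Moré, J.J., Sorensen, D.C.: On the use of directions of negative curvature in a modified Newton method. Math. Program. 16, 1–20 (1979)
23. Glad, T., Polak, E.: A multiplier method with automatic limitation of penalty growth. Math. Program. 17, 140–155 (1979)
24. Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization 60, 627–641 (2011)
25. Kanzow, C., Krüger, J.: Convergence of the safeguarded augmented Lagrangian method under the Polyak–Łojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567 (2026)
26. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16, 531–547 (2005)
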